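# Unweighted $k$-set cover with $k\ge4$: better ratios from neutral exchanges

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unweighted $k$-set cover problem asks for the fewest sets, from a given family of sets of size at most $k$, that cover a ground set. The greedy algorithm has ratio $H_k=\sum_{i=1}^k\frac1i$. For $k\ge4$, Levin lowered this to $H_k-\frac{196}{390}$, and Fürer and Yu later reached $H_k-0.6402+\Theta(\frac1k)$. We improve the ratio of Fürer and Yu for every fixed $k\ge4$. For any fixed $\epsilon>0$, our deterministic polynomial-time algorithm has ratio $\frac32+\epsilon$ for $k=4$, $\frac{101}{60}+\epsilon$ for $k=5$, and $\frac{13}{7}+\epsilon$ for $k=6$. For $k\ge7$ it achieves $H_{k+1}-0.725$. The algorithm packs sets of sizes four and five in a single weighted local search. Its analysis shows that a local optimum stays locally optimal, for a smaller neighborhood, after many simultaneous exchanges of zero gain.

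## 1 Introduction

An instance of the UNWEIGHTED $k$-SET COVER PROBLEM consists of a finite set $E$ and a family $\mathcal F$ of subsets of $E$, each of size at most $k$, whose union is $E$. A *cover* is a subfamily with union $E$, and we seek a cover of minimum size. Throughout, $k$ is a constant.

The greedy algorithm has approximation ratio $H_k$ [12, 15, 4]. Trevisan [17] showed that the problem is hard to approximate within $\ln k-O(\ln\ln k)$. Algorithmic work has therefore concentrated on the additive gain over $H_k$.

Goldschmidt, Hochbaum and Yu [9] obtained $H_k-\frac16$, and Halldórsson [10] obtained $H_k-\frac13$. Duh and Fürer [7] reached $H_k-\frac12$ by semi-local optimization. They also introduced the restriction that a chosen set must not increase the number of singletons needed to finish the cover. Levin [13] added a local search for sets of size four under this restriction, and proved the ratio $H_k-\frac{196}{390}$ for $k\ge4$. Athanassopoulos, Caragiannis and Kaklamanis [2] used local search for the larger sets, and their gain tends to $0.5902$. The best published ratios that we know for $k\ge4$ are those of Fürer and Yu [8], whose gain tends to $0.6402$. Their paper is the closest to ours.

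The last three algorithms draw on the MAXIMUM SET PACKING PROBLEM, which asks for a largest *packing*, that is, a largest family of pairwise disjoint sets. For sets of size $j$, exchanges of constant size give the ratio $\frac2j-\epsilon$, as shown by Hurkens and Schrijver [11]. Exchanges of logarithmic size give $\frac3{j+2}$ (Sviridenko and Ward [16]) and $\frac3{j+1}-\epsilon$ (Cygan [6]). Under the singleton restriction, Fürer and Yu prove the ratio $\frac7{16}$ for $j=4$ and report that it is tight for their heuristic. Our bound for $k=4$ comes from showing that exchanges of a sufficiently large constant size avoid this loss.

We prove the approximation ratio $\rho_k+\epsilon$ for all fixed $k\ge4$ and $\epsilon>0$, where
$$\rho_4=\frac32,\qquad \rho_5=\frac{101}{60},\qquad \rho_6=\frac{13}7,\qquad \rho_k=H_{k+1}-\frac{29}{40}-\frac1{2k(k+1)}\quad(k\ge7).$$
The table compares rounded values and omits the terms $\epsilon$.

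| $k$ | Levin [13] | Fürer and Yu [8] | $\rho_k$ |
|---|---|---|---|
| 4 | 1.5808 | 1.5208 | **1.5000** |
| 5 | 1.7808 | 1.7333 | **1.6833** |
| 6 | 1.9474 | 1.8667 | **1.8571** |
| 7 | 2.0903 | 2.0190 | **1.9839** |
| 8 | 2.2153 | 2.1262 | **2.0970** |
| 10 | 2.4264 | 2.3302 | **2.2903** |
| 20 | 3.0952 | 2.9779 | **2.9192** |
| limit of the gain over $H_k$ | 0.5026 | 0.6402 | **0.7250** |

We close $\mathcal F$ under taking nonempty subsets, which does not change the optimum. A *$j$-set* is a member of $\mathcal F$ of size $j$. A *partition* of $U\subseteq E$ always means a partition into members of $\mathcal F$, called its *blocks*. We fix an optimal cover $OPT$ that is a partition of $E$, and write $m=|OPT|$. Graphs may have loops and parallel edges. A loop, or a pair of parallel edges, counts as a cycle.

**Paper overview:** Section 2 reviews packing by exchanges of logarithmic size. Section 3 reviews semi-local optimization. Both sections put known methods in the form that we need. Section 4 describes the algorithm, and Section 5 proves its ratio. Section 6 gives a tight example for $k=4$ and some open questions.

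## 2 The set packing algorithm

The following observation is due to Berman and Fürer [3].

**Lemma 1.** *Let $L$ be a positive integer. A graph with $v$ vertices and more than $(1+\frac1L)v$ edges contains a subdivision of a nonempty graph of minimum degree at least $3$, in which every edge is replaced by a path of at most $L$ edges.*

*Proof.* Take a subgraph that satisfies the same inequality and has the fewest vertices. It has no vertex of degree at most $1$, no component that is a cycle, and no $L$ consecutive vertices of degree $2$. Indeed, deleting any of these removes at most $1+\frac1L$ edges per deleted vertex. Now suppress the vertices of degree $2$. $\square$

We use the algorithm of Sviridenko and Ward [16], with exchanges that are larger by a constant factor.

**Proposition 1.** *Fix $j$ and $L$. Given a family of $j$-sets, one can find in deterministic polynomial time a maximal packing $P$ with the following property. Every packing in the family has at most $(1+\frac1L)|P|$ sets that intersect at most two members of $P$.*

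*Proof.* Given a maximal packing $P$, form a graph with vertex set $P$. A set that intersects exactly two members of $P$ is an edge between them, and a set that intersects exactly one is a loop. If some pairwise disjoint sets, viewed as edges, outnumber their endpoints, then exchanging the endpoints for these sets enlarges $P$.

Suppose that some packing violates the stated property. Apply Lemma 1 to its edges, and fix a vertex of the resulting graph of minimum degree at least $3$. Let $n_r$ be the number of vertices within distance $r$ of it. The edges with an end at distance less than $r$ form a connected graph on $n_r$ vertices, with degree sum at least $3n_{r-1}+(n_r-n_{r-1})$. Unless this graph has more edges than vertices, we get $n_r\ge2n_{r-1}$. So it has more edges than vertices for some $r\le1+\log_2|E|$.

Take two of its edges outside a breadth-first tree, together with the tree paths to their ends. After undoing the suppression, we have a connected subgraph with two distinct cycles and $O(L\log|E|)$ edges, and these edges are pairwise disjoint sets.

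Sviridenko and Ward [16, Sections 4 and 5] use color coding [1] to find an improving exchange whenever such a subgraph with at most $t$ edges exists. Their search is deterministic and takes time $2^{O(jt)}$ times a polynomial, which is polynomial here. We repeat it, restoring maximality each time, until it fails. $\square$

## 3 Semi-local optimization

For $U\subseteq E$, let $s(U)$ be the minimum number of singletons in a partition of $U$. Given a graph and a list of its triangles, one can find in polynomial time disjoint edges and listed triangles that cover the maximum number of vertices [5]. Every block of size at least $2$ splits into 2-sets and 3-sets. Hence $s(U)$, and a partition attaining it, can be computed in polynomial time.

A packing $P$ of sets of size at least $2$ is *admissible in $U$* if it extends to a partition of $U$ with $s(U)$ singletons. Equivalently, its sets lie in $U$ and $s(U\setminus\bigcup P)=s(U)$. This is the restriction of [7]. It can be tested in polynomial time, and subpackings inherit it.

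Let $\mathcal A$ and $\mathcal C$ be two partitions of $U$. We call the blocks of $\mathcal C$ *pieces*. We distinguish a piece from a block of $\mathcal A$ even if they are equal as sets.

For $Y\subseteq U$, each $A\in\mathcal A$ has the *old part* $A\setminus Y$, and each $C\in\mathcal C$ has the *new part* $C\cap Y$. The nonempty parts form a partition of $U$. To *move* an element is to add it to $Y$.

The *pair graph* has the pieces as vertices. Each 2-set of $\mathcal A$ is an edge joining the pieces that contain its elements. The elements of a component are the elements of its pieces. To move a subgraph is to move both elements of each of its edges.

**Lemma 2.** *Suppose that $\mathcal A$ has $s(U)$ singletons, and that $\{u\}$ is one of them. The component of the pair graph containing $u$ is a tree, and all its other elements lie on its edges.*

*Proof.* Start from $Y=\emptyset$. If another element $v$ of the component is on no edge, move $u$, $v$ and a path between their pieces. If the component has a cycle, move $u$, the cycle, and a path from the piece of $u$ to the cycle. In both cases $\{u\}$ disappears and no singleton is created, a contradiction. $\square$

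The *completion procedure* for $R\subseteq E$ greedily builds a maximal packing of sets of size at least $3$ that is admissible in $R$. It then extends this packing to a partition of $R$ with $s(R)$ singletons. The next bound is a form of the guarantee of Duh and Fürer [7].

**Proposition 2.** *If $R$ has a partition with at most $m'$ blocks, then the completion procedure uses at most $\frac13(|R|+m'+s(R))$ sets.*

*Proof.* Let $R'$ be the set left by the greedy packing, and let $\mathcal A$ be the partition of $R'$ that is chosen. By maximality, $\mathcal A$ consists of 2-sets and $s(R')=s(R)$ singletons. Let $\mathcal C$ be a partition of $R'$ with at most $m'$ pieces.

We claim that each component of the pair graph contains at most as many blocks of $\mathcal A$ as pieces. For a component containing a singleton of $\mathcal A$, this follows from Lemma 2. Suppose that another component has more edges than vertices. It then has a subgraph of minimum degree at least $2$ with a vertex of degree at least $3$. Moving this subgraph creates a part of size at least $3$ and no singleton, contrary to maximality.

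Thus $|\mathcal A|\le m'$. Since $2|\mathcal A|=|R'|+s(R)$, three times the number of sets used is at most $|R\setminus R'|+3|\mathcal A|\le|R|+s(R)+m'$. $\square$

## 4 The algorithm

Fix $\epsilon>0$ and define the constants
$$L=\lceil2/\epsilon\rceil,\qquad W=401\cdot41^L,\qquad t_0=3(W+1)L,\qquad q=2\cdot41^L\,t_0 .$$
Give every 4-set weight $1$ and every 5-set weight $W$.

**Algorithm B:**

1. **Packing Phase.** For $j=k$ down to $6$, perform *round $j$*: apply Proposition 1 to the $j$-sets of uncovered elements, and add the resulting packing $P_j$ to the solution. Let $U$ be the set that is left uncovered. For $k\le5$ we have $U=E$.
2. **Weighted Local-Search Phase.** Start with $P=\emptyset$. While there is a heavier packing $P'$ of 4-sets and 5-sets that is admissible in $U$ and satisfies $|P\triangle P'|\le q$, replace $P$ by $P'$. Add the final $P$ to the solution.
3. **Completion Phase.** Apply the completion procedure to $U\setminus\bigcup P$.

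Phase 2 treats the two sizes together, so it may give up a 5-set in return for many 4-sets. Its objective is not the size of the cover. Levin and Yovel [14] used such a non-oblivious local search for a related covering problem.

**Lemma 3.** *For fixed $k$ and $\epsilon$, Algorithm B returns a cover in deterministic polynomial time.*

*Proof.* Phase 2 makes at most $W|E|$ improvements, and each requires polynomially many admissibility tests. The other phases are polynomial by Sections 2 and 3. Phase 3 covers every remaining element. $\square$

## 5 The analysis of Algorithm B

We first bound the cost of Phases 2 and 3. For the analysis only, we move $P$ towards $OPT$ by exchanges that keep its weight. Lemma 7 shows that local optimality survives this process. Lemmas 8–11 count the 4-sets and 5-sets when few such exchanges remain. Finally, we account for Phase 1 by assigning prices.

Let $a_4$ and $a_5$ be the numbers of 4-sets and 5-sets in $P$. Let $\mathcal C$ consist of the nonempty sets $O\cap U$ with $O\in OPT$. These pieces have size at most $5$, since $U$ contains no 6-set. Let $b_i$ be the number of pieces of size $i$, and put
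$$m'=|\mathcal C|\le m,\qquad s=s(U),\qquad \beta=b_1-s\ge0 .$$
Extend $P$, by sets of size at most $3$, to a partition $\mathcal A$ of $U$ with $s$ singletons.

By Lemma 2, exactly $s$ components of the pair graph contain a singleton of $\mathcal A$. In each of them $\sum_C(|C|-2)=-1$, so each has more pieces of size $1$ than of size $5$. Set these components aside, and let $V$ be the set of remaining elements. It is a union of pieces. It is also a union of blocks of $\mathcal A$, which include all of $P$ and no singleton. If $b_i'$ counts the pieces of size $i$ in $V$, then
$$\sum_{C\subseteq V}(|C|-2)=|U|-2m'+s,\qquad b_1'\le\beta,\qquad b_5'-b_1'\ge b_5-\beta. \tag{1}$$

From now on, parts refer to the blocks of $\mathcal A$ and $\mathcal C$ inside $V$. Call $Y\subseteq V$ *valid* if no part has size exactly $1$. The empty set is valid. For any valid $Y$, the parts of size at least $4$ form a packing that is admissible in $U$.

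The next lemma adapts the blocking forest of Fürer and Yu [8].

**Lemma 4.** *Let $Y$ be valid and let $F$ be a union of old parts. Suppose that no valid proper superset of $Y$ is disjoint from $F$. Let $G(Y,F)$ be the graph on the pieces whose edges are the old parts of size $2$ outside $F$. Then every component $T$ has the following properties.*

*(a) It is a tree, and at most one of its pieces has a nonempty new part. If there is such a piece, we call it the* root *and its new part $K$ the* core.

*(b) If $T$ has a core, then every element of $T$ is in the core, in $F$, or on an edge.*

*(c) $T$ contains at least $\sum_{C\in T}\tau(C)$ elements of $F$, where $\tau(C)=|C|-|K|$ for the root and $\tau(C)=|C|-2$ for every other piece.*

*Proof.* Call an element *loose* if it is outside $F$ and lies in an old part of size at least $3$. Every element is in $Y$, in $F$, on an edge, or loose.

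Moving any of the following preserves validity and avoids $F$, so none of them exists:

- a cycle;
- a path between two pieces with nonempty new parts;
- a loose element, together with a path (possibly without edges) from its piece to a piece with a nonempty new part.

This proves (a) and (b). If $T$ has $p$ pieces, its edges contain $2p-2$ elements. So (c) holds with equality when $T$ has a core.

If $T$ has no core, it suffices to show that it has at most two loose elements. Suppose that it has three. If they form an entire old part, move all three and the smallest subtree joining their pieces. Otherwise, some two of them lie in different old parts, or in a common old part of size at least $4$. Move these two and the path between their pieces. Either move preserves validity, a contradiction. $\square$

Let $j\in\{4,5\}$. A part is *$j$-large* if it has size at least $j$. Let $w_4(Y)$ be the total weight of the 4-large parts, and let $w_5(Y)$ be the number of parts of size $5$.

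For $Y\subseteq Y'$, let $d_j(Y,Y')$ count the blocks of $\mathcal A$ and $\mathcal C$ whose parts under $Y$ and $Y'$ differ, with at least one of the two being $j$-large. A valid $Y$ is *$(j,t)$-stable* if no valid $Y'\supseteq Y$ has both $d_j(Y,Y')\le t$ and $w_j(Y')>w_j(Y)$.

A change of a part is *essential* unless it takes an old part from size $2$ to size $0$, or a new part from size $0$ to size $2$. For both values of $j$, the number of essential changes is an upper bound on $d_j$.

**Lemma 5.** *Let $Y\subseteq Y^*$ be valid sets.*

*(a) For every $S\subseteq Y^*\setminus Y$ there is a valid $Y'$ with $Y\cup S\subseteq Y'\subseteq Y^*$ and with at most $4|S|$ essential changes from $Y$ to $Y'$.*

*(b) If $d_j(Y,Y^*)\le t$, there is a valid $Y'$ with $Y\subseteq Y'\subseteq Y^*$ and $w_j(Y')=w_j(Y^*)$, and with at most $20t$ essential changes from $Y$ to $Y'$.*

*Proof.* (a) Move $S$, and mark the at most $2|S|$ blocks that meet it. Only marked blocks can now have parts of size $1$.

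If a part has size $1$, then its block contains an unmoved element of $Y^*$, because $Y^*$ is valid. Move that element. The part now has size $0$ or $2$, and exactly one other part has changed. If that other part now has size $1$, continue with it in the same way. Otherwise, stop and mark its block.

Such a walk ends, because each step moves a new element, and it reduces the number of parts of size $1$. So at most $2|S|$ walks give a valid set $Y'$, and at most $4|S|$ blocks are marked. An unmarked block can change only in the interior of a walk. There its part has successive sizes $2,1,0$ if it is old and $0,1,2$ if it is new. This can happen only once, so the change is not essential.

(b) Let $S$ consist of the elements of $Y^*\setminus Y$ in the blocks counted by $d_j(Y,Y^*)$. Then $|S|\le5t$. Apply (a). A counted block has the same part under $Y'$ as under $Y^*$. For any other block, the parts under $Y$, $Y'$ and $Y^*$ are all equal, or none of them is $j$-large. $\square$

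**Lemma 6.**

*(a) The empty set is $(4,41^Lt_0)$-stable.*

*(b) If $Y$ is $(4,20t)$-stable and $W>20t$, then $Y$ is $(5,t)$-stable.*

*(c) Let $Y$ be $(j,t)$-stable with $t\ge20$. Let $Y^+\supseteq Y$ be valid and disjoint from the $j$-large old parts of $Y$. Then $d_j(Y,Y^+)=0$, and $Y^+$ is $(j,t)$-stable.*

*Proof.* (a) A violation gives a heavier admissible packing that differs from $P$ in at most $2\cdot41^Lt_0=q$ sets.

(b) Apply Lemma 5(b) to a violation of $(5,t)$-stability. The resulting set has at most $20t$ essential changes and more parts of size $5$ than $Y$. It increases $w_4$ by at least $W-20t>0$, a contradiction.

(c) The $j$-large old parts do not change. So if $d_j(Y,Y^+)>0$, some new part $C\cap Y^+$ is $j$-large and strictly contains $C\cap Y$. Apply Lemma 5(a) with $S=(C\cap Y^+)\setminus Y$. There are at most $20$ essential changes. The contribution of $C$ to $w_j$ increases, and no contribution decreases. This contradicts stability.

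Hence $d_j(Y,Y^+)=0$. It follows that $w_j(Y^+)=w_j(Y)$, and that $d_j(Y,Y')=d_j(Y^+,Y')$ for all $Y'\supseteq Y^+$. So $Y^+$ is stable. $\square$

Call a valid $Y$ *$j$-saturated* if the hypothesis of Lemma 4 holds when $F$ is the union of its $j$-large old parts. By Lemma 6(c), a $(j,t)$-stable set with $t\ge20$ extends to a $j$-saturated, $(j,t)$-stable set with the same $j$-large parts.

Let $Y$ be $j$-saturated, and let $e\in F$ lie in a tree of $G(Y,F)$ that has a core. The *branch* of $e$ consists of $e$ and the elements on the edges of the path from the root to the piece of $e$. Moving this branch has exactly these effects:

- the core gains one element;
- every other piece on the path gets a new part of size $2$;
- the edges of the path become empty;
- the old part containing $e$ loses $e$.

A tree is *neutral* if its core has size $j-1$ and it contains an element $e$ of an old part of size exactly $j$. Moving the branch of such an $e$ preserves validity and trades one part of size $j$ for another.

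The following lemma is the main step of the analysis.

**Lemma 7.** *Let $t\ge20$, and let $Y_0$ be $(j,41^Lt)$-stable. There is a $j$-saturated, $(j,t)$-stable set that has at most $m/L$ neutral trees, and has as many $j$-large parts of each size as $Y_0$.*

*Proof.* Let $Y$ be $j$-saturated and $(j,41r)$-stable, where $r\ge1$. In every neutral tree choose one branch that shows it to be neutral. Call these branches $B_1,\dots,B_p$.

No two of them take an element from the same old part of size $j$. Otherwise, moving those two would leave $j-2\ge2$ elements in that part and create two new parts of size $j$. This is an improvement with $d_j=3$.

Consequently, no block of $\mathcal A$ or $\mathcal C$ meets two of the branches. So $Y_1=Y\cup B_1\cup\dots\cup B_p$ is valid, and it has as many $j$-large parts of each size as $Y$.

We claim that $Y_1$ is $(j,r)$-stable. If it is not, Lemma 5(b) gives a valid $Y'\supseteq Y_1$ with $w_j(Y')>w_j(Y_1)$ and with at most $20r$ essential changes from $Y_1$. Consider a block that meets some $B_i$. Under $Y_1$ it has an empty old part, an old part of size $j-1\ge3$, or a nonempty new part. Any change of such a part is essential. Hence, for all but at most $20r$ indices $i$, no block meeting $B_i$ changes between $Y_1$ and $Y'$.

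Remove from $Y'$ all the branches with this property, and call the result $Y''$. The blocks that meet a removed branch regain their parts under $Y$, and all other blocks keep their parts under $Y'$. So $Y''$ is a valid superset of $Y$, and
$$w_j(Y'')=w_j(Y')>w_j(Y).$$
A block counted by $d_j(Y,Y'')$ either changes essentially between $Y_1$ and $Y'$, or is one of the two blocks that trade a part of size $j$ along a retained branch. Therefore $d_j(Y,Y'')\le20r+40r$.

We can sharpen the first term. The set $Y'$ lies between $Y_1$ and a set $Y^*$ with $d_j(Y_1,Y^*)\le r$. Every block counted by $d_j(Y_1,Y')$ is also counted by $d_j(Y_1,Y^*)$, so $d_j(Y_1,Y')\le r$. Apart from the two blocks per retained branch, every block counted by $d_j(Y,Y'')$ is counted by $d_j(Y_1,Y')$. Hence $d_j(Y,Y'')\le r+40r=41r$. This contradicts the stability of $Y$ and proves the claim.

Now saturate $Y_0$. As long as there are more than $m/L$ neutral trees, pass from $Y$ to $Y_1$ and saturate again. Each repetition creates more than $m/L$ additional $j$-large new parts. New parts never shrink, and there are at most $m$ pieces. So there are fewer than $L$ repetitions, and each divides the stability parameter by $41$. $\square$

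**Lemma 8.** $5a_5\ge2(b_5-\beta)-m/L$.

*Proof.* By Lemma 6(a) and (b), the empty set is $(5,20\cdot41^L)$-stable. Apply Lemma 7 with $j=5$ and $t=20$. By Lemma 4(c), the number $5a_5$ is at least $\sum_C\tau(C)$ plus $5$ for every core of size $5$. Credit each such $5$ to the root.

A piece of size $1$ contributes $-1$, and all other pieces contribute at least $0$. A piece of size $5$ contributes at least $2$, unless it is a root with a core of size $4$, in which case it contributes $1$.

Consider a tree with such a root. If it has no piece of size $1$, then by Lemma 4(c) it contains an element of $F$, so it is neutral. There are thus at most $b_1'+m/L$ such trees. Hence $5a_5\ge2b_5'-2b_1'-m/L$, and (1) completes the proof. $\square$

For Lemmas 9–11, let $Y$ be the set given by Lemma 7 for $j=4$, $t=t_0$ and $Y_0=\emptyset$. Let $F$ be the union of its 4-large old parts. The set $Y$ has $a_4$ parts of size $4$ and $a_5$ parts of size $5$.

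Call a tree of $G(Y,F)$ *special* if its core has size $3$, its root has size $4$ or $5$, it has no piece of size $1$, and it is not neutral. All elements of $F$ in a special tree lie in old parts of size $5$. Let $f_4$ and $f_5$ count the special trees with roots of size $4$ and $5$, respectively. Clearly $f_4\le b_4$.

**Lemma 9.** $4a_4+5a_5\ge|U|-2m'+s-(b_3+\beta+f_4+f_5+m/L)$.

*Proof.* By Lemma 4(c) and (1),
$$|F|\ge|U|-2m'+s-\sum_K(|K|-2),$$
where the sum is over all cores. Also, $4a_4+5a_5$ equals $|F|$ plus the total size of the cores of size at least $4$. So it suffices to bound the number of cores of size $3$. A tree with such a core has a root of size $3$, has a piece of size $1$, is neutral, or is special. These four cases account for at most $b_3$, $\beta$, $m/L$ and $f_4+f_5$ trees. $\square$

**Lemma 10.** $5a_5\ge b_5-\beta+f_4+f_5$.

*Proof.* We count the elements in parts of size $5$. By Lemma 4(c), a special tree with $p$ pieces of size $5$ contains at least $p+1$ elements of old parts of size $5$.

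Let $F'$ be the union of the old parts of size $5$ and the edges of the special trees. Extend $Y$ to a maximal valid set $Y^+$ that is disjoint from $F'$. By Lemma 6(b), $Y$ is $(5,20)$-stable. By Lemma 6(c), $Y^+$ has the same parts of size $5$ as $Y$.

All elements of the special trees lie in $Y\cup F'$, so their pieces are isolated vertices of $G(Y^+,F')$. Consider any other tree of this graph. Its elements in $F'$ lie in old parts of size $5$. Each of its pieces of size $5$ has $\tau\ge1$ or is itself a core of size $5$. By Lemma 4(c), the number of its elements in parts of size $5$ is at least its number of pieces of size $5$ minus its number of pieces of size $1$.

Adding these bounds gives $5a_5\ge b_5'-b_1'+f_4+f_5$. Now use (1). $\square$

The next lemma uses the exchanges that give up one 5-set for many 4-sets.

**Lemma 11.** $f_5\le(1+\frac1L)a_5$.

*Proof.* Consider a special tree with a root $C$ of size $5$ and core $K$. Each of the two elements $u\in C\setminus K$ lies in a branch. If $u\in F$, take the branch of $u$. Otherwise $u$ is on an edge, and we follow the tree through this edge to a leaf other than the root. That leaf has at least two elements and only one on an edge. So it contains an element of $F$, whose branch we take. The two branches are disjoint and meet no common piece except the root.

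Form a graph $\Gamma$ whose vertices are the old parts of size $5$. Each of the $f_5$ trees gives an edge. Its two *ends* are the two branches, and each end is attached to the old part that contains its element of $F$.

Suppose that we move a collection of ends, with at most three at any vertex. The result is valid. An edge with one end moved adds $1$ to $w_4$, and an edge with both ends moved adds $W\ge2$. Each vertex involved loses at most $W$.

If the lemma fails, apply Lemma 1 to $\Gamma$. Call the vertices of degree at least $3$ in the subdivision *junctions*. Walking without backtracking, we find either a cycle through at most $W+1$ junctions, or a path through $W+1$ junctions that starts and ends at a junction. Let $c\le(W+1)L$ be its number of vertices.

- For a cycle, move both ends of all its edges, and one further end at a junction. The gain is at least $cW+1-cW=1$.
- For a path, move both ends of all its edges, and one further end at each junction. The gain is at least $(c-1)W+(W+1)-cW=1$.

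In both cases $d_4\le2c+W+1\le t_0$. This contradicts the stability of $Y$. $\square$

**Lemma 12.** *Phases 2 and 3 together use at most*
$$b_1+b_2+\tfrac43b_3+c_4b_4+c_5b_5+m/L$$
*sets. This holds both for $(c_4,c_5)=(\frac{19}{12},\frac{101}{60})$ and for $(c_4,c_5)=(\frac{37}{24},\frac{41}{24})$. If $k=4$, then $b_5=0$ and it holds with $c_4=\frac32$.*

*Proof.* Let $N$ be the number of sets used. By Proposition 2,
$$N\le a_4+a_5+\tfrac13\bigl(|U|-4a_4-5a_5+m'+s\bigr)=\tfrac13\bigl(|U|+m'+s-a_4-2a_5\bigr).$$
Eliminating $a_4$ by Lemma 9 gives
$$N\le\frac{|U|+2m'+s-a_5}4+\frac{b_3+\beta+f_4+f_5+m/L}{12}.$$
Put $D=3a_5-f_4-f_5$. Since $|U|=\sum ib_i$, $m'=\sum b_i$ and $s=b_1-\beta$, we obtain
$$N\le b_1+b_2+\tfrac43b_3+\tfrac32b_4+\tfrac74b_5-\frac\beta6-\frac D{12}+\frac m{12L}. \tag{2}$$

If $k=4$, there are no parts of size $5$ and hence no special trees. Then $D=0$, which proves the last claim.

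In general $a_5\le m$, because $|U|\le5m$. So Lemma 11 gives $f_5\le a_5+m/L$. Together with Lemma 8 and $f_4\le b_4$, this yields
$$D\ge2a_5-b_4-\frac mL\ge\tfrac45(b_5-\beta)-b_4-\frac{7m}{5L}.$$
Using Lemma 10 instead of Lemma 8, we get
$$2D=(5a_5-f_4-f_5)+(a_5-f_5)-f_4\ge b_5-\beta-b_4-\frac mL .$$
Substituting these two bounds in (2) gives the two pairs $(c_4,c_5)$. In both cases the coefficient of $\beta$ is negative and the error term is at most $m/L$. $\square$

It remains to account for Phase 1. Assume that $k\ge6$, and put
$$(c_0,\dots,c_5)=\left(0,1,1,\tfrac43,\tfrac{37}{24},\tfrac{41}{24}\right),\qquad \pi_j=\frac j{j^2-1},\qquad \mu_j=\frac1{j^2-1}.$$
We will use the identities
$$j\pi_j=1+\mu_j,\qquad \pi_j-\mu_j=\frac1{j+1},\qquad \pi_j+\mu_j=\frac1{j-1}.$$

The *price* of a set $O\in OPT$ is the sum of the terms below. It plays the role of the dual solutions in [2, 8].

- $O$ pays $\pi_j$ for each of its elements that is covered in round $j$.
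- $O$ receives a rebate $\mu_j$ if it has exactly $j$ uncovered elements at the start of round $j$, and at most two of them are covered in that round.
- $O$ pays $c_{|O\cap U|}$ for its elements in $U$.

**Lemma 13.** *For $k\ge6$, Algorithm B uses at most $\sum_{O\in OPT}\mathit{price}(O)+2m/L$ sets.*

*Proof.* Consider the sets of $OPT$ that receive a rebate in round $j$. Their uncovered subsets at the start of the round are disjoint $j$-sets, and each intersects at most two members of $P_j$. By Proposition 1, the net payment for round $j$ is at least
$$(1+\mu_j)|P_j|-\mu_j\left(1+\tfrac1L\right)|P_j|=|P_j|-\mu_j|P_j|/L.$$
By maximality in the previous round, or by the size bound if $j=k$, each $O$ has at most $j$ uncovered elements at the start of round $j$. Hence $|P_j|\le m$. Since $\sum_{j\ge6}\mu_j<1$, the total shortfall in Phase 1 is at most $m/L$. Lemma 12 covers the other two phases. $\square$

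**Lemma 14.** *For $k\ge6$, every set of $OPT$ has price at most $\rho_k$.*

*Proof.* Define $g$ on the nonnegative integers by
$$g(4)=\tfrac{37}{24},\qquad g(r)-g(r-1)=\pi_{\max\{6,\,r+1\}}\quad(r\ge1).$$
Since $\pi_6=\frac6{35}$, direct substitution gives $c_r\le g(r)$ for $0\le r\le5$. It also gives
$$g(5)+\tfrac17=\tfrac{1559}{840}<\tfrac{13}7<\tfrac{3123}{1680}=g(6). \tag{3}$$

Fix $O\in OPT$. Let $r_j\le j$ be its number of uncovered elements at the start of round $j$, and let $r_5=|O\cap U|$. Let $p_j$ be $c_{r_5}$ plus the net payment of $O$ in rounds $6,\dots,j$. We show by induction that $p_j\le g(r_j)$. This holds for $j=5$.

Let $j\ge6$ and $h=r_j-r_{j-1}$. Every increment $g(r)-g(r-1)$ with $r\le j-1$ is at least $\pi_j$.

- Suppose that $r_j\le j-1$. Then $p_j\le g(r_j-h)+h\pi_j\le g(r_j)$.
- Suppose that $r_j=j$ and $h\le2$. Then $h\ge1$, and $O$ receives the rebate. Hence
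$$p_j\le g(j-h)+(h-1)\pi_j+(\pi_j-\mu_j)\le g(j-1)+\tfrac1{j+1}.$$
- Suppose that $r_j=j$, $h\ge3$ and $j\ge7$. The increment at $r=j-2$ is $\pi_{j-1}\ge\frac1{j-1}=\pi_j+\mu_j$. So $g(j-h)+(h-1)\pi_j+\mu_j\le g(j-1)$, and again $p_j\le g(j-1)+\frac1{j+1}$.
- Suppose that $r_j=j=6$ and $h\ge3$. Then $p_6=c_{6-h}+\frac{6h}{35}$. For $h=3,4,5,6$ this equals $\frac{194}{105}$, $\frac{59}{35}$, $\frac{13}7$ and $\frac{36}{35}$, respectively. So $p_6\le\frac{13}7$.

Since $\frac1{j+1}<\pi_{j+1}$, these bounds and (3) complete the induction.

Now apply the same cases with $j=k$. For $k=6$ they give $p_6\le\frac{13}7$, by (3). For $k\ge7$ they give $p_k\le g(k-1)+\frac1{k+1}$. Using $\pi_j=\frac12\bigl(\frac1{j-1}+\frac1{j+1}\bigr)$, we find
$$\begin{aligned}
g(k-1)+\frac1{k+1}&=\frac{37}{24}+\frac{H_{k-1}-H_4+H_{k+1}-H_6}2+\frac1{k+1}\\
&=H_{k+1}-\frac{29}{40}-\frac1{2k(k+1)}=\rho_k. \qquad\square
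\end{aligned}$$

**Theorem 1.** *For every fixed $k\ge4$ and $\epsilon>0$, Algorithm B is a deterministic polynomial-time $(\rho_k+\epsilon)$-approximation algorithm for the unweighted $k$-set cover problem, where*
$$\rho_4=\frac32,\qquad \rho_5=\frac{101}{60},\qquad \rho_6=\frac{13}7,\qquad \rho_k=H_{k+1}-\frac{29}{40}-\frac1{2k(k+1)}\quad(k\ge7).$$

*Proof.* Lemma 3 gives feasibility and the running time. For $k=4$, use the last claim of Lemma 12. For $k=5$, use its first pair of coefficients. In both cases every coefficient of a nonzero $b_i$ is at most $\rho_k$, and $\sum b_i=m$. For $k\ge6$, use Lemmas 13 and 14. In every case the cover has at most $(\rho_k+2/L)m\le(\rho_k+\epsilon)m$ sets. $\square$

For $k\ge7$, the choice $\epsilon=\frac1{2k(k+1)}$ gives the ratio $H_{k+1}-0.725$ stated in the abstract.

We finally check that $\rho_k$ is below the ratio $\sigma_k$ of Fürer and Yu for every $k\ge4$. For $k\le7$ this is shown in the table, and $\sigma_7-\rho_7>0.035$. By [8, Theorem 3 and Remark 1],
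$$\sigma_k-\sigma_{k-2}=\frac2k\ \ \text{for odd }k\ge9,\qquad \sigma_k-\sigma_{k-1}=\frac2k-\frac1{k-1}\ \ \text{for even }k\ge8.$$
For $k\ge8$ we have $\rho_k-\rho_{k-1}=\frac1{k+1}+\frac1{k^3-k}$, and hence $\rho_k-\rho_{k-2}<\frac2k$ for $k\ge9$. So the gap $\sigma_k-\rho_k$ increases along odd $k\ge7$. At an even $k\ge8$, it is smaller than at $k-1$ by only $\frac3{k^3-k}<0.006$.

## 6 Concluding remarks

For $k=4$, the constant $\frac32$ cannot be lowered for Algorithm B. Take a 4-regular graph with $m$ edges and girth greater than $q$. The elements are its $2m$ half-edges and two private elements for each edge. Each edge gives a 4-set, consisting of its half-edges and its private elements. Each vertex gives a 4-set, consisting of the half-edges at that vertex.

The edge sets form an optimal cover of size $m$. Phase 2 may instead choose the $m/2$ vertex sets, which form an admissible packing. No exchange improves this packing, because any nonempty collection of at most $q$ edges is a forest and so has more vertices than edges. Phase 3 then adds $m$ pairs, for a total of $\frac32m$.

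We do not claim that the ratios for $k\ge5$ are tight. A natural next step is to allow exchanges of logarithmic size in Phase 2. We do not know how to search for them in polynomial time, because admissibility is a global condition. The constants $W$ and $q$ are exponential in $1/\epsilon$, and it would also be useful to know whether much smaller exchanges give the same ratios.

## References

1. N. Alon, R. Yuster and U. Zwick, "Color-coding," *Journal of the ACM*, **42**, 844–856, 1995.
2. S. Athanassopoulos, I. Caragiannis and C. Kaklamanis, "Analysis of approximation algorithms for $k$-set cover using factor-revealing linear programs," *Theory of Computing Systems*, **45**, 555–576, 2009.
3. P. Berman and M. Fürer, "Approximating maximum independent set in bounded degree graphs," *Proc. SODA 1994*, 365–371.
4. V. Chvátal, "A greedy heuristic for the set-covering problem," *Mathematics of Operations Research*, **4**, 233–235, 1979.
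5. G. Cornuéjols, D. Hartvigsen and W. Pulleyblank, "Packing subgraphs in a graph," *Operations Research Letters*, **1**, 139–143, 1982.
6. M. Cygan, "Improved approximation for 3-dimensional matching via bounded pathwidth local search," *Proc. FOCS 2013*, 509–518.
7. R. Duh and M. Fürer, "Approximation of $k$-set cover by semi-local optimization," *Proc. STOC 1997*, 256–264.
8. M. Fürer and H. Yu, "Packing-based approximation algorithm for the $k$-set cover problem," *Proc. ISAAC 2011*; arXiv:1109.3418.
9. O. Goldschmidt, D. S. Hochbaum and G. Yu, "A modified greedy heuristic for the set covering problem with improved worst case bound," *Information Processing Letters*, **48**, 305–310, 1993.
10. M. M. Halldórsson, "Approximating $k$-set cover and complementary graph coloring," *Proc. IPCO 1996*, 118–131.
11. C. A. J. Hurkens and A. Schrijver, "On the size of systems of sets every $t$ of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems," *SIAM Journal on Discrete Mathematics*, **2**, 68–72, 1989.
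12. D. S. Johnson, "Approximation algorithms for combinatorial problems," *Journal of Computer and System Sciences*, **9**, 256–278, 1974.
13. A. Levin, "Approximating the unweighted $k$-set cover problem: greedy meets local search," *SIAM Journal on Discrete Mathematics*, **23**, 251–264, 2008.
14. A. Levin and U. Yovel, "Uniform unweighted set cover: the power of non-oblivious local search," arXiv:0906.1557, 2009.
15. L. Lovász, "On the ratio of optimal integral and fractional covers," *Discrete Mathematics*, **13**, 383–390, 1975.
16. M. Sviridenko and J. Ward, "Large neighborhood local search for the maximum set packing problem," *Proc. ICALP 2013*; arXiv:1302.4347.
17. L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *Proc. STOC 2001*, 453–461.
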